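# On the Square-Root Law of Diversity in Adversarial Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

If $m$ linear learners have orthogonal gradients, a perturbation of norm $\epsilon$ acts on a typical one of them like a perturbation of norm $\epsilon/\sqrt m$. We prove this law for nonlinear learners under white-box $l_2$ attacks, in every dimension $d$ and without Taylor approximation, in two settings.

The first setting has independently trained learners and inputs with isotropic Gaussian noise. Every attack on the ensemble is matched by separate attacks on its members of root-mean-square norm $2\sqrt{\epsilon^2/m+b^2}$. Here $b$ measures the part of the attack that is visible without knowing the learners.

The second setting needs no assumption on data or training. Each member receives a fixed, public input shift drawn from $N(0,\sigma^2I)$. For $L$-Lipschitz members, with high probability the ensemble is within $\tilde O(L(\epsilon+\sigma)/\sqrt m)$ of its Gaussian smoothing on the whole of a given $\epsilon$-ball. For arbitrary classifiers that are $r$-robust under the noise, $O((\epsilon/r)^2)$ members attain the corresponding smoothing certificate, for fixed $\epsilon/\sigma$, slack and confidence. This size is optimal for the method.

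The proofs rest on Bessel-type inequalities in Wasserstein space.

## 1. Introduction

Small input perturbations can change the predictions of accurate models (Szegedy et al., 2014). A popular remedy is to combine diverse learners, in the hope that one perturbation cannot mislead many of them (Kariyappa & Qureshi, 2019; Pang et al., 2019).

Guo et al. (2025) asked how such diversity should be defined and how it governs performance. They proved that it is NP-hard to compute for ReLU networks. They then linearized each learner, and decomposed the adversarial ensemble loss into individual losses and prediction, gradient and cross diversity. In the linearized model, Bessel's inequality explains the benefit of orthogonal gradients. For orthonormal $u_1,\dots,u_m$,

$$\sum_{j=1}^m\langle u_j,\delta\rangle^2\le\|\delta\|^2 ,$$

so the attacker must divide its budget among the members.

The question left open is whether the attacker must still divide its budget when the members are far from linear. A ball in $\mathbb R^d$ contains exponentially many separated points, and the attacker needs only one at which the members fail together. For this reason, general bounds on the ensemble size grow with the dimension or with the complexity of the learners. Our contributions remove both dependences for $l_2$ attacks:

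- We prove a Bessel inequality in Wasserstein space (Theorem 3.1). For independent learners and Gaussian-noised data, it bounds the adversarial ensemble loss by individual adversarial losses at a reduced radius (Theorem 3.2). For rotation-invariant learners, it gives a $\sqrt m$ gain against attacks off the data subspace (Corollary 3.3).
- We show that fixed Gaussian input shifts force the attacker to divide its budget, whatever the learners are (Theorem 3.4, our main result). For Lipschitz learners this yields dimension-free uniform convergence. It also proves the first-order approximation of the ensemble when $m$ and $\sigma/\epsilon$ are large (Theorem 3.5).
- We obtain a deterministic vote that turns robustness of radius $r$ under noise into robustness of radius $\epsilon$. For fixed $\epsilon/\sigma$, slack and confidence, it needs $\Theta((\epsilon/r)^2)$ members in the worst case (Theorems 4.1 and 5.1).

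Section 2 fixes notation, Section 3 analyzes diversity, Section 4 gives the method, Section 5 proves lower bounds, and Section 6 concludes.

## 2. Preliminary

Throughout, $\|\cdot\|$ is the Euclidean norm and $\gamma=N(0,I_d)$. The letters $G,G_1,G_2$ denote independent vectors with law $\gamma$, and $\Phi$ is the standard normal distribution function. We write $W$ for the 2-Wasserstein distance, $\mathrm{KL}$ for relative entropy and $I$ for mutual information.

Learners and losses $\ell\ge0$ are Borel functions. A random learner depends measurably on a parameter $\omega$ in a standard Borel space. Probability spaces are complete, so suprema over perturbations and near-maximizers can be taken measurable.

An *attack* is any random vector $\delta$ jointly distributed with the learners and the example $(x,y)$. It may use full knowledge of the learners and unlimited computation. For a possibly random learner $f$, define

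$$\mathcal L^{\rm adv}(f,r)=\mathbb E\sup_{\|\delta\|\le r}\ell(f(x+\delta),y),\qquad 
\mathcal L^{\rm ms}(f,r)=\sup_{\mathbb E\|\delta\|^2\le r^2}\mathbb E\,\ell(f(x+\delta),y).$$

The second is a mean-square version of the adversarial loss, as in Sinha et al. (2018). Clearly $\mathcal L^{\rm adv}\le\mathcal L^{\rm ms}$. For $\ell\le1$, Markov's inequality gives

$$\mathcal L^{\rm ms}(f,r)\le\mathcal L^{\rm adv}(f,s)+r^2/s^2\qquad\text{for all }s>0. \tag{1}$$

We let $J$ be an independent uniform index in $[m]$. Thus $\mathcal L^{\rm adv}(f_J,r)$ is the average of the individual adversarial losses.

## 3. Theoretical Analysis on Diversity

We first describe the obstacle and our tool. We then treat diversity from independent training and diversity from input shifts.

### 3.1. Main challenge beyond the first-order approximation

Independence and Lipschitz continuity alone give no gain in high dimension. The following example is of a known type (Shalev-Shwartz et al., 2010; Feldman, 2016).

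*Example 1.* Take $N\ge e^{cd}$ points $v_i$ of norm $\epsilon$ with pairwise distances at least $\epsilon$. For independent uniform signs $s_{ji}$, put

$$f_j(x+\delta)=\sum_{i=1}^N s_{ji}\,(\epsilon/2-\|\delta-v_i\|)_+ .$$

These learners are independent, centered and 1-Lipschitz. If $2^m\le N$, then with probability at least $1-1/e$ some $i$ has $s_{ji}=1$ for all $j$. The single perturbation $v_i$ then drives every member to its maximum.

We therefore study the distribution of the adversarial example *as seen by one member*. Its Wasserstein distance from the data distribution is the budget needed to reproduce the attack against that member alone.

**Theorem 3.1.** *Let $\omega_1,\dots,\omega_m$ and $X\sim\gamma$ be independent. For every square-integrable random vector $X'$ on the same probability space,*

$$\sum_{j=1}^m\mathbb E\,W^2\big(\mathrm{law}(X'\mid\omega_j),\gamma\big)\le 4\,\mathbb E\|X'-X\|^2+4(m-1)\,W^2\big(\mathrm{law}(X'),\gamma\big).$$

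The trivial bound is $m\,\mathbb E\|X'-X\|^2$. When $X'$ has marginal law $\gamma$, the theorem replaces $m$ by $4$.

The proof uses the fact that $W^2(\cdot,\gamma)$ equals, up to a factor $4$, an integral of relative entropies over all noise levels. At each level, independent learners must share the information carried by the noisy adversarial example. Details are in Appendix A.

### 3.2. Diversity w.r.t. independent training

In this subsection $x=z+\sigma G$, where $\sigma>0$ and $(z,y)$ is arbitrary and independent of $G$. The learners have independent parameters, which are also independent of $(z,y,G)$. The *bias* $b$ of an attack is defined by

$$b^2=\mathbb E\,W^2\big(\mathrm{law}(x+\delta\mid z,y),\,N(z,\sigma^2I)\big).$$

The conditional law here averages over the learners. So $b$ measures how much the attack changes the data for an observer who does not know which ensemble was drawn.

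**Theorem 3.2.** *In this setting, every attack with $\mathbb E\|\delta\|^2\le\epsilon^2$ and bias $b$ satisfies*

$$\frac1m\sum_{j=1}^m\mathbb E\,\ell(f_j(x+\delta),y)\le\mathcal L^{\rm ms}(f_J,\rho),\qquad \rho=2\sqrt{\epsilon^2/m+b^2}.$$

The learners need not even be continuous. For a convex loss and $\bar f=\sum_jf_j/m$, whenever the terms are finite, the theorem reads

$$\mathbb E\,\ell(\bar f(x+\delta),y)\le
\underbrace{\mathcal L^{\rm ms}(f_J,\epsilon)}_{\text{individual adversarial loss}}
-\underbrace{\big(\mathcal L^{\rm ms}(f_J,\epsilon)-\mathcal L^{\rm ms}(f_J,\rho)\big)}_{\text{structure diversity}}
-\underbrace{\mathbb E\big[\ell(f_J(x+\delta),y)-\ell(\bar f(x+\delta),y)\big]}_{\text{prediction diversity}} .$$

Prediction diversity is nonnegative by Jensen's inequality. Structure diversity is nonnegative when $\rho\le\epsilon$, and it plays the role of the gradient and cross diversities of Guo et al. (2025). A bias term is unavoidable, since identical deterministic learners are independent.

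Symmetry controls the bias. Suppose $z$ lies in a subspace $S$, let $V=S^\perp$, and write $P_S,P_V$ for the orthogonal projections. Call a learner *isotropic* if the orthogonal maps $Q$ fixing $S$ pointwise act measurably on its parameter, send $f$ to $f\circ Q^{-1}$, and preserve the law of the parameter.

An example is a network of any depth whose first layer is fully connected with i.i.d. centered Gaussian initialization, trained by SGD on its own sample from the data distribution. The action rotates the first-layer weights, and isotropy follows from the rotation equivariance of SGD (Ng, 2004).

**Corollary 3.3.** *For independent isotropic learners, Theorem 3.2 holds with $b^2$ replaced by*

$$\mathbb E\|P_S\delta\|^2+\mathbb E\big(\|P_V(x+\delta)\|-\|P_Vx\|\big)^2 .$$

*In particular, let $H$ be their plurality vote, $\ell$ the 0/1 loss and $n=\dim V\ge3$. Then for every $s>0$,*

$$\Pr\big[\exists\,\delta\perp(S+\mathbb Rx),\ \|\delta\|\le\epsilon:\ H(x+\delta)\ne y\big]\le 2\mathcal L^{\rm adv}(f_J,s)+\frac{8\epsilon^2}{s^2}\Big(\frac1m+\frac{\epsilon^2}{4\sigma^2(n-2)}\Big).$$

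Single networks are known to be vulnerable in directions orthogonal to the data subspace (Melamed et al., 2023). In all but one of these directions, the vote multiplies the robust radius by a factor of order $\sqrt m$, as long as $m\lesssim n\sigma^2/\epsilon^2$.

### 3.3. Diversity w.r.t. input shifts

We now drop all assumptions on data and training. Fix learners $f_1,\dots,f_m$, which may coincide. Draw $\xi_1,\dots,\xi_m$ independently from $N(0,\sigma^2I)$, once and for all, and let member $j$ predict $f_j(x+\xi_j)$. The attacker sees the shifts before choosing $\delta$. The next theorem bounds what this knowledge is worth.

**Theorem 3.4.** *Let $\delta$ depend arbitrarily on $\xi_1,\dots,\xi_m$, with $\mathbb E\|\delta\|^2\le\epsilon^2$. Put $\nu_j=\mathrm{law}(\delta+\xi_j)$ and $\bar\nu=\mathrm{law}(\delta+\sigma G)$, where $G$ is independent of $(\xi,\delta)$. Then, for all $d$, $m$ and $\sigma>0$,*

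$$\Big(\frac1m\sum_{j=1}^mW^2(\nu_j,\bar\nu)\Big)^{1/2}\le\frac{(5+\ln m)\,\epsilon}{\sqrt m}. \tag{2}$$

*More generally, for every real $k\ge1$ there are laws $\mu_1,\dots,\mu_m$ with*

$$\Big(\frac1m\sum_{j=1}^mW^2(\nu_j,\mu_j)\Big)^{1/2}\le\frac{(5+\ln k)\,\epsilon}{\sqrt m},\qquad \frac1m\sum_{j=1}^m\mathrm{KL}(\mu_j\|\bar\nu)\le\frac{\epsilon^2}{2k\sigma^2}. \tag{3}$$

To a typical member, an attack tailored to the shifts looks like an attack followed by fresh noise, plus a perturbation of size about $\epsilon/\sqrt m$.

The proof, in Appendix C.1, replaces $\xi_j$ by fresh noise gradually. While the fresh variance is below about $\sigma^2/m$, we use the fact that a common perturbation moves only the mean of the shifts. The entropy integral then handles all these scales together, and this step is what removes the dimension. Only $O(\ln m)$ dyadic scales remain, and an information bound handles each of them.

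For real-valued learners, define the *shifted ensemble* and its smoothing by

$$\bar f(x)=\frac1m\sum_{j=1}^mf_j(x+\xi_j),\qquad F(x)=\frac1m\sum_{j=1}^m\mathbb Ef_j(x+\sigma G).$$

**Theorem 3.5.** *Let each $f_j$ be $L$-Lipschitz, and fix $x$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$ over the shifts,*

$$\sup_{\|\delta\|\le\epsilon}|\bar f(x+\delta)-F(x+\delta)|\le\frac{L}{\sqrt m}\Big((5+\ln m)\epsilon+\sigma\sqrt{2\ln(2/\alpha)}\Big). \tag{4}$$

*Moreover, $\nabla\bar f(x)$ exists almost surely, and*

$$\mathbb E\sup_{\|\delta\|\le\epsilon}\big|\bar f(x+\delta)-\bar f(x)-\langle\nabla\bar f(x),\delta\rangle\big|\le L\epsilon\Big(\frac{11+2\ln m}{\sqrt m}+\frac{\epsilon}{2\sigma}\Big). \tag{5}$$

For a single Lipschitz learner, the linearization error can be of order $L\epsilon$. By (5), the shifted ensemble has a much smaller error once $m$ and $\sigma/\epsilon$ are large. Up to the error in (5), the square root of its adversarial squared loss is $|\bar f(x)-y|+\epsilon\|\nabla\bar f(x)\|$. The square of this expression is exactly what Guo et al. (2025, Theorem 3.2) decompose in the $l_2$ case.

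**Relation to previous analyses**

A covering argument bounds the left side of (4) by $L\sigma\sqrt{d/m}$, up to logarithms. For $\sigma\approx\epsilon$ this is vacuous until $m$ exceeds $d$. For general independent Lipschitz members, order $d$ members are necessary, even when the members are convex (Feldman, 2016).

Other guarantees restrict the learners. Certificates based on gradient diversity assume smoothness (Yang et al., 2022). The distribution-free bagging theorem of Montasser (2026) uses a number of members governed by the dual VC dimension, and shows that such a dependence is necessary in its oracle model.

For random *rotations*, related phenomena are classical. See Schechtman (1989) for a chaining argument, and Amelunxen et al. (2014) and McCoy & Tropp (2013) for convex cones. Those arguments use rotation invariance, which the shifted learners do not have.

## 4. The Shift-Vote Method

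Gaussian smoothing certifies an infinite ensemble, which is evaluated with fresh randomness for every input (Cohen et al., 2019). Voting over noisy copies of an input goes back at least to Cao & Gong (2017). Levine & Feizi (2021) gave a deterministic smoothing scheme for the $l_1$ norm. We show that in $l_2$ one can freeze and publish a dimension-free number of noise vectors, provided that the base classifiers have some robustness of their own.

**Algorithm 1** (Shift-Vote)

1. **Input:** classifiers $h_1,\dots,h_m$, possibly identical, and a noise level $\sigma$.
2. Draw $\xi_1,\dots,\xi_m\sim N(0,\sigma^2I)$ independently and store them.
3. **Output:** the deterministic classifier $H(x)=\text{plurality}\{h_j(x+\xi_j):j\in[m]\}$.

**Theorem 4.1.** *Fix an example $(x,y)$, numbers $r,\epsilon,\sigma,\eta>0$ and $p\in(0,1)$. Suppose that for every $j$,*

$$\Pr\big[\exists v,\ \|v\|<r:\ h_j(x+\sigma G+v)\ne y\big]\le p. \tag{6}$$

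*Put $q=\Phi(\Phi^{-1}(p)+\epsilon/\sigma)$ and $k=\max\{1,\epsilon^2/(4\sigma^2\eta^2)\}$, and assume*

$$m\ge\frac{(5+\ln k)^2}{\eta}\cdot\frac{\epsilon^2}{r^2}.$$

*Then, with probability at least $1-e^{-2\eta^2m}$ over the shifts, no perturbation of norm at most $\epsilon$ misleads more than $(q+3\eta)m$ members. If $q+3\eta<1/2$, then on this event $H(x+\delta)=y$ for all $\|\delta\|\le\epsilon$.*

The proof is in Appendix D. The condition $q<1/2$ is equivalent to $\epsilon<\sigma\Phi^{-1}(1-p)$. This is the radius of Cohen et al. (2019), with the error under noise replaced by the $r$-robust error under noise. The latter is the error targeted by adversarial training at radius $r$ on noise-augmented data.

The bound does not involve the dimension, the number of classes or the complexity of the classifiers. The same shifts also serve all examples. If $q+3\eta<1/2$, Fubini's theorem bounds the expected adversarial error of $H$ on any data distribution by

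$$\Pr_{(x,y)}[\text{(6) fails for some }j]+e^{-2\eta^2m}.$$

## 5. Optimality

**Theorem 5.1.** *Fix $m,\epsilon,\sigma$. There are 1-Lipschitz functions $f$ on $\mathbb R^d$ such that, as $d\to\infty$:*

1. *$\sup_x|\mathbb Ef(x+\sigma G)|\to0$, and $f(\sigma G)\to0$ in probability;*
2. *some $\delta=\delta(\xi)$ of norm $\epsilon$ satisfies $f(\xi_j+\delta)\to\epsilon/\sqrt{2m}$ in probability for every $j$.*

*Proof.* Let $a=d^{-1/4}$ and $f(x)=ad^{-1/2}\sum_i\sin(x_i/a)$. Then $\|\nabla f\|\le1$, and the Hessian has operator norm at most $d^{-1/4}$. We have $\mathbb Ef(x+\sigma G)=e^{-\sigma^2\sqrt d/2}f(x)$ and $|f|\le d^{1/4}$. Also $f(\sigma G)$ has mean zero and variance at most $a^2$. This proves the first claim.

Put $g_j=\nabla f(\xi_j)$. Each $\langle g_i,g_j\rangle$ has variance at most $1/d$. Its mean tends to $1/2$ if $i=j$, and to $0$ otherwise. Take $\delta=\epsilon\sum_ig_i/\|\sum_ig_i\|$. Then $\langle g_j,\delta\rangle\to\epsilon/\sqrt{2m}$ in probability, and Taylor's theorem gives the second claim. ∎

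Hence (2) is optimal up to its logarithm. For voting, take $h(x)=\mathbf 1[f(x)\ge2r]$ and the example $(x,y)=(0,0)$. Condition (6) holds with $p\to0$. Yet if $m<\epsilon^2/(8r^2)$, one perturbation misleads *all* members with probability tending to one. So the order $(\epsilon/r)^2$ in Theorem 4.1 is necessary for Shift-Vote, and no dimension-free size exists when $r=0$.

Theorem 3.1 is also tight up to its constant. Let $\omega_j$ be uniform unit vectors, $s=\sum_j\omega_j$ and $X'=X+\epsilon s/\|s\|$. As $d\to\infty$, a radial coupling gives $W^2(\mathrm{law}(X'),\gamma)\le\mathbb E(\|X'\|-\|X\|)^2\to0$. Comparing means gives $W(\mathrm{law}(X'\mid\omega_j),\gamma)\ge\epsilon\,\mathbb E\|s\|/m\to\epsilon/\sqrt m$. So the first constant $4$ cannot be lowered below $1$.

## 6. Conclusion

The division of the attacker's budget predicted by gradient diversity persists for nonlinear learners in any dimension. For independent learners on Gaussian-noised data, it holds up to the bias of the attack. For arbitrary learners, fixed Gaussian shifts enforce it relative to the smoothed model.

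The results concern $l_2$ budgets. The constants for shifted ensembles are too large to be informative for a handful of members, and we report no experiments. We do not know whether the logarithm in (2) is necessary.

## A. Proof of Theorem 3.1

Besides the chain rule and data processing, we use three standard facts. For independent $\omega_j$ with $\omega=(\omega_1,\dots,\omega_m)$, and for $G$ independent of $\delta$,

$$\sum_jI(\omega_j;Y)\le I(\omega;Y),\qquad I(\delta;\delta+\tau G)\le\frac{\mathbb E\|\delta\|^2}{2\tau^2}. \tag{7}$$

For any random variable $U$,

$$\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid U)\|\gamma)=I(U;Y)+\mathrm{KL}(\mathrm{law}(Y)\|\gamma). \tag{8}$$

Let $\nu$ have finite second moment, and let $Y\sim\nu$ be independent of $G$. For $u\in[0,1)$ define the finite quantity

$$K_\nu(u)=\mathrm{KL}\big(\mathrm{law}(\sqrt u\,Y+\sqrt{1-u}\,G)\,\big\|\,\gamma\big).$$

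**Lemma A.1.** $\displaystyle\int_0^1u^{-3/2}K_\nu(u)\,du\le W^2(\nu,\gamma)$.

*Proof.* The curve $\nu^t=\mathrm{law}(e^{-t}Y+\sqrt{1-e^{-2t}}\,G)$ is the Wasserstein gradient flow of the 1-convex functional $\mathrm{KL}(\cdot\|\gamma)$. Put $w(t)=W^2(\nu^t,\gamma)$. This function is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. It satisfies the evolution variational inequality (Ambrosio et al., 2008, Theorems 11.2.1 and 11.2.8):

$$\tfrac12w'(t)+\tfrac12w(t)\le-\mathrm{KL}(\nu^t\|\gamma)\qquad\text{for almost every }t.$$

Multiply by $2e^t$ and integrate to get $\int_0^\infty2e^tK_\nu(e^{-2t})\,dt\le w(0)$. Now substitute $u=e^{-2t}$. ∎

The converse uses Föllmer's coupling. Lehec (2013) used this coupling to prove Talagrand's transport inequality, and Mikulincer (2021) used it to study the stability of that inequality.

**Lemma A.2.** *For $a\in[0,1)$,*

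$$W^2\big(\nu,\mathrm{law}(aY+\sqrt{1-a^2}\,G)\big)\le4\int_a^1K_\nu(u)\,du .$$

*Proof.* Let $Y_u=uY+\beta_u$, where $\beta$ is an independent Brownian bridge on $[0,1]$. Let $(\mathcal F_u)$ be the natural filtration of this process, and put $v_u=(\mathbb E[Y\mid\mathcal F_u]-Y_u)/(1-u)$. The following hold on $[0,1)$ (Föllmer, 1985; Lehec, 2013):

- $B_u=Y_u-\int_0^uv_s\,ds$ is an $(\mathcal F_u)$-Brownian motion;
- $(v_u)$ is a martingale, and each $v_u$ is square-integrable;
- $K_\nu(u)=\frac12\int_0^u\mathbb E\|v_s\|^2ds$.

These facts need no density for $\nu$. Indeed, on each $[0,c]$ with $c<1$, the process is the Föllmer process of $\mathrm{law}(Y_c)$, which has finite entropy relative to $N(0,cI)$.

Set $\tilde Y=Y_a+B_1-B_a$. The increment $B_1-B_a$ is independent of $Y_a$, and $a(1-a)+(1-a)=1-a^2$. So $\tilde Y$ has the law of $aY+\sqrt{1-a^2}\,G$.

Also $Y-\tilde Y=\lim_{c\uparrow1}\int_a^cv_u\,du$. The martingale property gives $\mathbb E\langle v_u,v_s\rangle=\mathbb E\|v_u\|^2$ for $u\le s$. By Fatou's lemma and Tonelli's theorem,

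$$\mathbb E\|Y-\tilde Y\|^2\le2\int_a^1(1-u)\,\mathbb E\|v_u\|^2du=4\int_a^1\big(K_\nu(u)-K_\nu(a)\big)\,du.\qquad∎$$

*Proof of Theorem 3.1.* Let $\nu_j$ be the law of $X'$ given $\omega_j$, let $\nu_\omega$ be its law given $\omega$, and let $\nu$ be its marginal law. Apply (7) and (8) to $Y=\sqrt u\,X'+\sqrt{1-u}\,G$, with $G$ independent of everything else:

$$\sum_j\mathbb EK_{\nu_j}(u)=\sum_jI(\omega_j;Y)+mK_\nu(u)\le\mathbb EK_{\nu_\omega}(u)+(m-1)K_\nu(u).$$

Integrate over $u\in(0,1)$. Use Lemma A.2 with $a=0$ on the left, and Lemma A.1 with $u^{-3/2}\ge1$ on the right. This gives

$$\frac14\sum_j\mathbb EW^2(\nu_j,\gamma)\le\mathbb EW^2(\nu_\omega,\gamma)+(m-1)W^2(\nu,\gamma).$$

Given $\omega$, the pair $(X',X)$ couples $\nu_\omega$ and $\gamma$. Hence $\mathbb EW^2(\nu_\omega,\gamma)\le\mathbb E\|X'-X\|^2$. ∎

## B. Appendix for Section 3.2

### B.1. Proof of Theorem 3.2

Conditionally on $(z,y)$, apply Theorem 3.1 to $X=(x-z)/\sigma$ and $X'=X+\delta/\sigma$. Rescaling and averaging over $(z,y)$ gives

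$$\frac1m\sum_j\mathbb E\,W^2\big(\mathrm{law}(x+\delta\mid\omega_j,z,y),\,N(z,\sigma^2I)\big)\le4(\epsilon^2/m+b^2)=\rho^2 .$$

Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). So there are random vectors $x_j'$ such that, given $(\omega_j,z,y)$, the pair $(x_j',x)$ is an optimal coupling of the two laws displayed.

Then $(\omega_j,y,x_j')$ has the same law as $(\omega_j,y,x+\delta)$, and so $\mathbb E\,\ell(f_j(x_j'),y)=\mathbb E\,\ell(f_j(x+\delta),y)$. Thus $x_J'-x$ is an attack on $f_J$ with mean-square norm at most $\rho^2$. Its expected loss is the left side of the theorem. ∎

### B.2. Proof of Corollary 3.3

Let $Q$ be an independent Haar orthogonal map of $V$, extended by the identity on $S$. Replace $(\omega_1,\dots,\omega_m,x,\delta)$ by $(Q\omega_1,\dots,Q\omega_m,Qx,Q\delta)$. This preserves the joint law of the learners and $(z,x,y)$. It also preserves every loss and the norm of the perturbation. It therefore suffices to bound the bias of the new attack.

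Let $u$ be an independent uniform unit vector in $V$. Given $(z,y)$, the vectors

$$P_S(x+\delta)+\|P_V(x+\delta)\|\,u\qquad\text{and}\qquad P_Sx+\|P_Vx\|\,u$$

couple $\mathrm{law}(Q(x+\delta)\mid z,y)$ and $N(z,\sigma^2I)$. Their mean-square distance is the stated expression.

For the second claim, choose an admissible $\delta$ that misleads $H$ whenever one exists, and put $\delta=0$ otherwise. Then $P_S\delta=0$ and $\delta\perp P_Vx$, so

$$0\le\|P_V(x+\delta)\|-\|P_Vx\|\le\epsilon^2/(2\|P_Vx\|).$$

Since $\mathbb E\|P_Vx\|^{-2}=1/(\sigma^2(n-2))$, we may take $b^2=\epsilon^4/(4\sigma^2(n-2))$. If $H$ errs, at least half of the members err. Its error is therefore at most $2\mathcal L^{\rm ms}(f_J,\rho)$, and (1) completes the proof. ∎

## C. Appendix for Section 3.3

### C.1. Proof of Theorem 3.4

We use two published results.

**Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1). Let $(X_1,\dots,X_m)\sim\Gamma$ be centered and jointly Gaussian, with marginals $\Gamma_j$. Suppose its covariance is at most $\lambda$ times its block-diagonal part. Then $\mathbb E\prod_j\varphi_j(X_j)\le\prod_j(\mathbb E\varphi_j(X_j)^\lambda)^{1/\lambda}$ for all measurable $\varphi_j\ge0$.

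Take $\varphi_j=e^{\psi_j/\lambda}$ in the variational formula for relative entropy, and optimize over bounded $\psi_j$. For every law $\Pi$ with marginals $\Pi_j$, this gives

$$\sum_j\mathrm{KL}(\Pi_j\|\Gamma_j)\le\lambda\,\mathrm{KL}(\Pi\|\Gamma). \tag{9}$$

**Velocity bound** (Ambrosio et al., 2008, Theorem 8.3.1). Suppose a weakly continuous curve of laws with finite second moments solves $\partial_\theta\mu^\theta+\nabla\cdot(v^\theta\mu^\theta)=0$ in the sense of distributions. Then

$$W(\mu^{\theta_0},\mu^{\theta_1})\le\int_{\theta_0}^{\theta_1}\|v^\theta\|_{L^2(\mu^\theta)}\,d\theta. \tag{10}$$

By scaling, assume $\sigma=1$. All auxiliary Gaussian vectors below are independent of $(\xi,\delta)$. For $\theta\in[0,\pi/2]$ put

$$Y_j^\theta=\delta+\cos\theta\,\xi_j+\sin\theta\,G,\qquad\mu_j^\theta=\mathrm{law}(Y_j^\theta).$$

Thus $\mu_j^0=\nu_j$ and $\mu_j^{\pi/2}=\bar\nu$. Let $a=m/(m+1)$ and $\theta_0=\arccos a$.

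**Step 1: fine scales.** For $t>0$, let $\Pi^t$ be the joint law of $(\delta+\xi_j+\sqrt t\,G)_{j\le m}$. Let $\Gamma^t$ be the joint law of $(\xi_j+\sqrt t\,G)_{j\le m}$. The same $G$ is used for all $j$.

The covariance of $\Gamma^t$ has largest eigenvalue $1+mt$, and its diagonal blocks are $(1+t)I$. So (9) applies with $\lambda=1+mt$. After rescaling each marginal, it gives

$$\sum_jK_{\nu_j}\Big(\frac1{1+t}\Big)\le(1+mt)\,\mathrm{KL}(\Pi^t\|\Gamma^t). \tag{11}$$

Write $\bar\xi=\sum_j\xi_j/m$, $R=(\xi_j-\bar\xi)_{j\le m}$ and $X=\sqrt m\,\bar\xi$. Then $X\sim\gamma$ is independent of $R$. Put $\pi_R=\mathrm{law}(X+\sqrt m\,\delta\mid R)$, so that

$$\mathbb EW^2(\pi_R,\gamma)\le m\epsilon^2 .$$

An $m$-tuple of vectors is determined by its residuals and by $\sqrt m$ times its mean. Under both $\Pi^t$ and $\Gamma^t$, the residuals are $R$. The scaled mean is $X+\sqrt m\,\delta+\sqrt{mt}\,G$ under $\Pi^t$, and $X+\sqrt{mt}\,G$ under $\Gamma^t$. The chain rule therefore gives

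$$\mathrm{KL}(\Pi^t\|\Gamma^t)=\mathbb EK_{\pi_R}\Big(\frac1{1+mt}\Big). \tag{12}$$

Let $t$ range over $(0,1/m]$, and put $u=1/(1+t)$ and $w=1/(1+mt)$. Then $|du|\le|dt|=|dw|/(mw^2)$. By (11), (12) and Lemma A.1,

$$\sum_j\int_a^1K_{\nu_j}(u)\,du\le\frac1m\int_{1/2}^1w^{-3}\,\mathbb EK_{\pi_R}(w)\,dw\le\frac{2^{3/2}}m\,\mathbb EW^2(\pi_R,\gamma)\le2^{3/2}\epsilon^2 .$$

Lemma A.2 compares $\nu_j$ with the law of $a(\delta+\xi_j)+\sqrt{1-a^2}\,G$. This vector differs from $Y_j^{\theta_0}$ by $\delta/(m+1)$, and $m+1\ge2\sqrt m$. Hence

$$\Big(\frac1m\sum_jW^2(\nu_j,\mu_j^{\theta_0})\Big)^{1/2}\le\Big(2^{7/4}+\frac12\Big)\frac{\epsilon}{\sqrt m}. \tag{13}$$

**Step 2: coarse scales.** This step is in the spirit of chained and individual-sample information bounds (Asadi et al., 2018; Bu et al., 2020). Differentiating $\mathbb E\varphi(Y_j^\theta)$ for smooth compactly supported $\varphi$ shows that $\mu_j^\theta$ solves the continuity equation with velocity

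$$v_j^\theta(Y_j^\theta)=\mathbb E[-\sin\theta\,\xi_j+\cos\theta\,G\mid Y_j^\theta].$$

Fix $\theta>0$ and write $G=(G_1+G_2)/\sqrt2$. Define

$$Z=\delta+\frac{\sin\theta}{\sqrt2}G_1,\qquad M=\cos\theta\,\xi_j+\frac{\sin\theta}{\sqrt2}G_2,\qquad N=-\sin\theta\,\xi_j+\sqrt2\cos\theta\,G_2 .$$

Then $Y_j^\theta=Z+M$. The vectors $G_1$ and $G_2$ are exchangeable given $Y_j^\theta$, so $v_j^\theta(Y_j^\theta)=\mathbb E[N\mid Y_j^\theta]$.

Compare the law of $(\xi_j,Z,G_2)$ with the product of its three marginals. Since $G_2$ is independent of $(\xi_j,Z)$, their relative entropy is $I(\xi_j;Z)$.

Under the product law, $M$ and $N$ are jointly Gaussian, uncorrelated, and independent of $Z$. Under that law, $N$ is therefore independent of $Z+M$, with covariance $sI$ for $s=\sin^2\theta+2\cos^2\theta\le2$. Write $\gamma_s$ for this centered Gaussian law. Data processing and the chain rule give, under the true law,

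$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(N\mid Y_j^\theta)\,\|\,\gamma_s\big)\le I(\xi_j;Z).$$

A law with mean $c$ has relative entropy at least $\|c\|^2/(2s)$ with respect to $\gamma_s$. Hence $\|v_j^\theta\|^2_{L^2(\mu_j^\theta)}\le4I(\xi_j;Z)$.

The variable $Z$ does not depend on $j$, and $\xi\to\delta\to Z$ is a Markov chain. By (7),

$$\sum_j\|v_j^\theta\|^2_{L^2(\mu_j^\theta)}\le4I(\delta;Z)\le\frac{4\epsilon^2}{\sin^2\theta}.$$

For $\theta_1\in[\theta_0,\pi/2]$, (10) and Minkowski's inequality now give

$$\Big(\frac1m\sum_jW^2(\mu_j^{\theta_0},\mu_j^{\theta_1})\Big)^{1/2}\le\frac{\epsilon}{\sqrt m}\int_{\theta_0}^{\theta_1}\frac{2\,d\theta}{\sin\theta}=\frac{\epsilon}{\sqrt m}\ln\frac{\tan^2(\theta_1/2)}{\tan^2(\theta_0/2)}. \tag{14}$$

**Step 3: choice of the endpoint.** For $1\le k\le m$, take $\theta_1=\max\{\theta_0,\arcsin\sqrt{k/m}\}$ and $\mu_j=\mu_j^{\theta_1}$. We have $\tan^2(\theta_0/2)=1/(2m+1)$. If $\theta_1>\theta_0$, then $\tan^2(\theta_1/2)\le\sin^2\theta_1=k/m$. In either case the logarithm in (14) is at most $\ln(3k)$. Since $2^{7/4}+\frac12+\ln3<5$, adding (13) and (14) proves the first half of (3).

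Put $Z'=\delta+\sin\theta_1\,G$. If $\xi_j$ were independent of $Z'$, then $Z'+\cos\theta_1\,\xi_j$ would have law $\bar\nu$. Data processing and (7) therefore give

$$\sum_j\mathrm{KL}(\mu_j\|\bar\nu)\le\sum_jI(\xi_j;Z')\le\frac{\epsilon^2}{2\sin^2\theta_1}\le\frac{m\epsilon^2}{2k}.$$

This is the second half of (3). For $k=m$ we have $\theta_1=\pi/2$ and $\mu_j=\bar\nu$, which proves (2). For $k>m$, take $\mu_j=\bar\nu$ and use (2). ∎

### C.2. Proof of Theorem 3.5

Put $D(\delta)=\bar f(x+\delta)-F(x+\delta)$ and $\rho_m=(5+\ln m)\epsilon/\sqrt m$. Let $\delta=\delta(\xi)$ maximize $D$ over the ball. By (2),

$$\mathbb E\sup D=\frac1m\sum_j\int f_j(x+\cdot)\,d(\nu_j-\bar\nu)\le\frac Lm\sum_jW(\nu_j,\bar\nu)\le L\rho_m .$$

The same bound holds for $-D$. Both suprema are $(L\sigma/\sqrt m)$-Lipschitz functions of the standard Gaussian vector $\xi/\sigma$. Gaussian concentration and a union bound give (4).

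For (5), we combine three estimates.

First, $\mathbb ED(0)=0$, and the suprema of $D-D(0)$ and $D(0)-D$ are both nonnegative. Hence $\mathbb E\sup|D-D(0)|\le2L\rho_m$.

Second, for every point $x'$ and unit vector $v$, Gaussian integration by parts gives

$$|v^\top\nabla^2F(x')v|=\frac1{m\sigma}\Big|\sum_j\mathbb E\big[\langle\nabla f_j(x'+\sigma G),v\rangle\langle G,v\rangle\big]\Big|\le\frac L\sigma .$$

So $|F(x+\delta)-F(x)-\langle\nabla F(x),\delta\rangle|\le L\epsilon^2/(2\sigma)$ on the ball.

Third, the gradients $\nabla f_j(x+\xi_j)$ exist almost surely by Rademacher's theorem. They are independent and bounded by $L$, and their average has mean $\nabla F(x)$. Hence $\mathbb E\|\nabla\bar f(x)-\nabla F(x)\|\le L/\sqrt m$.

The left side of (5) is thus at most $2L\rho_m+L\epsilon^2/(2\sigma)+L\epsilon/\sqrt m$. ∎

## D. Proof of Theorem 4.1

Let $E_j=\{v:h_j(x+v)\ne y\}$, and let $A_j$ be its open $r$-neighborhood. By (6), $N(0,\sigma^2I)$ gives $A_j$ mass at most $p$. By the Neyman–Pearson lemma, as in Cohen et al. (2019), $N(v,\sigma^2I)$ gives $A_j$ mass at most $q$ whenever $\|v\|\le\epsilon$.

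Define

$$T(\xi)=\max_{\|\delta\|\le\epsilon}\frac1m\sum_j\mathbf 1[\delta+\xi_j\in E_j],$$

and apply (3) to a maximizer $\delta=\delta(\xi)$. The law $\bar\nu$ is a mixture of the Gaussians above, so $\bar\nu(A_j)\le q$. Pinsker's and Jensen's inequalities give

$$\frac1m\sum_j\mu_j(A_j)\le q+\frac{\epsilon}{2\sigma\sqrt k}\le q+\eta .$$

Consider an optimal coupling of $\nu_j$ and $\mu_j$. If the first point lies in $E_j$, then either the second lies in $A_j$ or the two are at distance at least $r$. By Markov's inequality, $\nu_j(E_j)\le\mu_j(A_j)+W^2(\nu_j,\mu_j)/r^2$. Therefore

$$\mathbb ET=\frac1m\sum_j\nu_j(E_j)\le q+\eta+\frac{(5+\ln k)^2\epsilon^2}{mr^2}\le q+2\eta .$$

Changing one shift changes $T$ by at most $1/m$. McDiarmid's inequality gives $\Pr[T>q+3\eta]\le e^{-2\eta^2m}$. Finally, if $T<1/2$, a strict majority of the members predicts $y$ at every point of the ball. ∎
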